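# ONE INEQUALITY FOR THE RECOVERY GUARANTEES OF VERONESE SOFT-ARGMAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Veronese soft-argmax reads a heatmap on a real projective space by taking a leading eigenvector of its second-moment matrix. The main theorem of El-Zein et al. (2026) bounds the eigengap and the recovered error, once by the dispersion of the heatmap and once by the training loss. Its proof uses four arguments and two matrix norms. We obtain all four bounds from one expansion of the loss, with the same constants and in every dimension. The proof needs an orthonormal eigenbasis, the Euclidean triangle inequality and $a^2+b^2\ge\frac12(a+b)^2$. It invokes no perturbation theorem. The same expansion also gives the best possible error bound in terms of dispersion.

## 1 INTRODUCTION

A small eigengap and a wrong eigenvector both increase the same loss. Veronese soft-argmax (VSmax) (El-Zein et al., 2026) averages the projectors of candidate lines and returns a leading eigenvector, as in extrinsic means (Bhattacharya & Patrangenaru, 2003) and quaternion averaging (Markley et al., 2007). The eigengap decides whether this prediction is unique, and its angle to the target decides whether it is accurate.

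El-Zein et al. (2026, Appendix B.6) estimate the two quantities separately. Their dispersion bounds pass to the operator norm, apply the inequality of Weyl (1912), and rederive a case of the $\sin\Theta$ theorem of Davis & Kahan (1970). Their loss bounds use the Frobenius norm, with a nearest-projector argument for the error and an expansion of the loss for the gap. We know of no other proof of the complete theorem. General perturbation results cover parts of it. The variational bound of Vu & Lei (2013) gives the error estimate in terms of the loss, while the theorem of Yu et al. (2015) gives error $2t$ at dispersion $t$, short of the required $t/(1-t)$.

We keep only the last of the four original arguments, the expansion of the loss, and retain one term that it discards. This term is the remainder in the Rayleigh bound, known from the curvature lemma of Vu & Lei (2012, Lemma 3.2.1) and derived here in one line. Controlling eigenvalue movement and eigenvector rotation jointly by the Frobenius norm is also an old idea (Davis, 1963). What we add is the observation that this one term makes the other three arguments unnecessary. This has three consequences:

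- **One estimate for gap and error.** A single lower bound on the loss controls both quantities (Lemma A.1).
- **The full theorem by substitution.** The dispersion bounds follow from the loss bounds, including the exact modulus $t/(1-t)$ (Theorem 1).
- **The optimal modulus.** Completing a square improves that modulus to one that is attained (Corollary 1). The proof of the theorem does not use this step.

## 2 PROBLEM FORMULATION AND GEOMETRIC BACKGROUND

We use the setting and terminology of El-Zein et al. (2026), in any dimension $m\ge2$. Undirected lines in an image are the case $m=3$.

### 2.1 Projective points and heatmaps

A unit vector $x\in\mathbb R^m$ represents the point $[x]=\{x,-x\}$ of $\mathbb{RP}^{m-1}$. The chordal distance is

$$d([x],[y])=\sqrt{1-(x^\top y)^2}\in[0,1].\tag{1}$$

A heatmap $P$ consists of finitely many unit vectors $x_i$ with weights $p_i\ge0$ that sum to one. Its class distribution, and its dispersion about a target with unit representative $x^\star$, are

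$$\bar P([x])=\sum_{i:\,[x_i]=[x]}p_i,\qquad \bar d=\sum_i p_i\,d([x_i],[x^\star]).\tag{2}$$

### 2.2 Requirements on a readout

A readout is a possibly partial map from heatmaps to $\mathbb{RP}^{m-1}$.

**Definition 1** (Representative invariance). A readout is *representative-invariant* if $\bar P$ determines whether it is defined and what it returns.

**Definition 2** (Concentration-consistency). A readout is *concentration-consistent* if, for each target, it is defined whenever $\bar d$ is small enough and then has chordal error at most $\varphi(\bar d)$, for some function with $\varphi(t)\to0$ as $t\to0$.

## 3 VERONESE SOFT-ARGMAX

### 3.1 Aggregation and supervision

Write $Q(x)=xx^\top$. For a symmetric matrix $A$, let $w(A)$ list the entries $A_{jj}$ and the entries $\sqrt2A_{jk}$ with $j<k$. The weighted Veronese features are $v_2(x)=w(Q(x))$. Since $w$ is linear, their average is

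$$\hat v=\sum_i p_i\,v_2(x_i)=w(M),\qquad M=\sum_i p_i\,Q(x_i).\tag{3}$$

Each off-diagonal entry occurs twice in $A$, so $\|w(A)\|_2=\|A\|_F$. The training loss is therefore

$$\mathcal L_{\rm vs}=\|\hat v-v_2(x^\star)\|_2^2=\|M-Q(x^\star)\|_F^2.\tag{4}$$

### 3.2 Geometric recovery

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $M$. A direction $[y]$, with $\|y\|_2=1$, is *optimal* if it minimises

$$\sum_i p_i\,d([y],[x_i])^2=1-y^\top My.\tag{5}$$

In an orthonormal eigenbasis, $y^\top My$ is the mean of the eigenvalues weighted by the squared coordinates of $y$. The optimal directions are thus exactly those of the leading eigenvectors. VSmax returns one of them.

## 4 THEORETICAL ANALYSIS

The following is Theorem 1 of El-Zein et al. (2026), in the general dimension treated in their appendix.

**Theorem 1** (Recovery guarantees for VSmax). *Fix $m\ge2$, a heatmap $P$, a target $[x^\star]$ and any unit leading eigenvector $\hat x$ of $M$.*

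(i) ***Representative invariance.*** *The distribution $\bar P$ determines $M$, $\hat v$ and the set of optimal directions. If $\lambda_1>\lambda_2$, that set is a single point, and VSmax is representative-invariant whichever leading eigenvector is selected.*

(ii) ***Recovery from concentration.*** *For $\bar d<1/2$, the prediction is unique and*

$$\lambda_1-\lambda_2\ge1-2\bar d,\qquad d([\hat x],[x^\star])\le\frac{\bar d}{1-\bar d}.\tag{6}$$

(iii) ***Recovery from the loss.*** *For every value of $\bar d$,*

$$d([\hat x],[x^\star])^2\le2\mathcal L_{\rm vs},\qquad \lambda_1-\lambda_2\ge1-\sqrt{2\mathcal L_{\rm vs}}.\tag{7}$$

*In particular, the prediction is unique when $\mathcal L_{\rm vs}<1/2$.*

The complete proof is in Appendices A.1 and A.2. With gap $g=\lambda_1-\lambda_2$ and error $s=d([\hat x],[x^\star])$, it rests on the chain

$$(1-g)^2+4gs^2\ \le\ 2\mathcal L_{\rm vs}\ \le\ 4\bar d^{\,2}.\tag{8}$$

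The left side is at least $(1-g)^2$ and at least $(1+g)^2s^2$. This gives part (iii) with a factor $1+g$ to spare in the error.

That spare factor is what delivers part (ii). Equation 7 and the right side of the chain would give only $s\le2\bar d$. Dividing by $1+g\ge2-2\bar d$ gives exactly $\bar d/(1-\bar d)$. Table 1 lists the arguments that are replaced.

**Table 1:** How each of the four bounds is obtained.

| Bound | El-Zein et al. (2026) | From Equation 8 |
|---|---|---|
| Gap in (iii) | Expansion of the loss | $(1-g)^2\le2\mathcal L_{\rm vs}$ |
| Error in (iii) | Nearest projector and a triangle inequality | $(1+g)^2s^2\le2\mathcal L_{\rm vs}$ |
| Gap in (ii) | Spectrum of $Q(x)-Q(y)$, operator norm, Weyl's inequality | Substitute $2\mathcal L_{\rm vs}\le4\bar d^{\,2}$ |
| Error in (ii) | Projected eigenvector equation, operator norm, Weyl's bound on $\lambda_1$ | The same substitution |

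For $m=2$, the left inequality is the law of cosines. After scaling by $\sqrt2$, the projectors form a unit circle. The aggregate lies at distance $g$ from its centre, at angle $2\alpha$ from the target, where $s=\sin\alpha$. Its squared distance to the target is $1+g^2-2g\cos2\alpha=(1-g)^2+4gs^2$. Equation 8 says that, at a given gap and error, further dimensions can only increase this distance.

## 5 SHARPNESS ON CONSTRUCTED HEATMAPS

The bounds can be tested on two-cell heatmaps, built from orthonormal vectors $e_1,e_2$.

**Can the gap bounds be improved?** No. For $0\le t\le1/2$, put mass $1-t$ on $x^\star=e_1$ and mass $t$ on $e_2$. Then $\bar d=t$, $\mathcal L_{\rm vs}=2t^2$ and $g=1-2t$, so both gap bounds are equalities. El-Zein et al. (2026) use the case $t=1/2$ to show that their loss threshold is sharp.

**Can the modulus be improved?** Yes, and Equation 8 already contains the best one (proof in Appendix A.3).

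**Corollary 1** (Optimal modulus). *For $\bar d<1/2$,*

$$d([\hat x],[x^\star])\le\sin\!\Big(\tfrac12\arcsin\sqrt{2\mathcal L_{\rm vs}}\Big)\le\sin\!\Big(\tfrac12\arcsin(2\bar d)\Big).\tag{9}$$

*For every $m\ge2$ and every dispersion in $[0,1/2)$, some heatmap makes both inequalities equalities.*

Bounds of this shape are classical. They appear in the $\sin2\Theta$ theorem of Davis & Kahan (1970) and, with a different noise parameter, in the sharp estimate of Koczor (2021, Theorem 1) for density matrices. We record the corollary to show that the short argument loses no precision.

## 6 CONCLUSIONS

The four numerical guarantees of VSmax follow from one estimate. The loss bounds the eigengap and the error together, and the dispersion bounds the loss. Keeping the gap inside the error estimate removes the need for a separate perturbation argument.

**Outlook.** The left inequality of Equation 8 uses only the symmetry of $M$. It therefore also applies to networks that regress Veronese features directly, whose outputs need not be positive semidefinite or have unit trace.

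## REFERENCES

Rabi Bhattacharya and Vic Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds. *The Annals of Statistics*, 31(1):1–29, 2003.

Chandler Davis. The rotation of eigenvectors by a perturbation. *Journal of Mathematical Analysis and Applications*, 6:159–173, 1963.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

Benjamin El-Zein, Dominik Eckert, Paul Zech, Johann Schmidt, Christopher Syben, and Sebastian Stober. Soft-argmax for the projective plane via the Veronese embedding. arXiv:2609.00521, 2026.

Bálint Koczor. The dominant eigenvector of a noisy quantum state. arXiv:2104.00608, 2021.

F. Landis Markley, Yang Cheng, John L. Crassidis, and Yaakov Oshman. Averaging quaternions. *Journal of Guidance, Control, and Dynamics*, 30(4):1193–1197, 2007.

Vincent Q. Vu and Jing Lei. Minimax rates of estimation for sparse PCA in high dimensions. In *AISTATS*, 2012. arXiv:1202.0786.

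Vincent Q. Vu and Jing Lei. Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41(6):2905–2947, 2013.

Hermann Weyl. Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Mathematische Annalen*, 71(4):441–479, 1912.

Yi Yu, Tengyao Wang, and Richard J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

## A MATHEMATICAL FOUNDATIONS AND PROOFS

Throughout, $g=\lambda_1-\lambda_2\ge0$ and $s=d([\hat x],[x^\star])\in[0,1]$. Ties are allowed, and $\hat x$ is any unit leading eigenvector.

### A.1 The joint inequality

**Lemma A.1** (Gap, error, loss and dispersion). $\;(1-g)^2+4gs^2\le2\mathcal L_{\rm vs}\le4\bar d^{\,2}$.

*Proof.* For any symmetric $A$, expanding the square gives

$$\|A-Q(x^\star)\|_F^2=\|A\|_F^2+1-2x^{\star\top}Ax^\star.\tag{10}$$

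For $A=Q(x_i)$ this equals $2d([x_i],[x^\star])^2$. The triangle inequality then gives the upper bound,

$$\sqrt{\mathcal L_{\rm vs}}\le\sum_i p_i\,\|Q(x_i)-Q(x^\star)\|_F=\sqrt2\,\bar d.$$

For the lower bound, extend $\hat x$ to an orthonormal eigenbasis of $M$. The squared coordinate of $x^\star$ along $\hat x$ is $1-s^2$. Its other squared coordinates sum to $s^2$ and belong to eigenvalues at most $\lambda_2$. Hence

$$x^{\star\top}Mx^\star\le\lambda_1(1-s^2)+\lambda_2s^2=\lambda_1-gs^2.$$

Take $A=M$ in Equation 10 and use $\|M\|_F^2=\sum_j\lambda_j^2\ge\lambda_1^2+\lambda_2^2$:

$$\mathcal L_{\rm vs}\ \ge\ (1-\lambda_1)^2+\lambda_2^2+2gs^2\ \ge\ \tfrac12(1-g)^2+2gs^2.$$

The final step is $a^2+b^2\ge\frac12(a+b)^2$ with $a=1-\lambda_1$ and $b=\lambda_2$. □

### A.2 Proof of the VSmax guarantees

*Proof of Theorem 1(i).* As $Q(x)=Q(-x)$, we have $M=\sum_{[x]}\bar P([x])\,Q(x)$. So $\bar P$ determines $M$, and with it $\hat v$, $g$ and the leading eigenspace, whose directions are the optimal ones. This eigenspace is never zero, so a prediction always exists. If $g>0$, its only unit vectors are $\pm\hat x$, and every selection returns $[\hat x]$. □

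*Proof of Theorem 1(ii) and (iii).* Since $g\ge0$, the left side of Lemma A.1 is at least $(1-g)^2$. Since $s\le1$, it is also at least $(1-g)^2s^2+4gs^2=(1+g)^2s^2$. Taking square roots,

$$1-g\le\sqrt{2\mathcal L_{\rm vs}}\le2\bar d,\qquad (1+g)\,s\le\sqrt{2\mathcal L_{\rm vs}}\le2\bar d.\tag{11}$$

The first chain is the pair of gap bounds. It gives $g>0$, and hence uniqueness, if $\mathcal L_{\rm vs}<1/2$ or $\bar d<1/2$. The second chain gives $s^2\le2\mathcal L_{\rm vs}$. For $\bar d<1/2$, the two together give

$$s\le\frac{2\bar d}{1+g}\le\frac{2\bar d}{2-2\bar d}=\frac{\bar d}{1-\bar d}.\qquad\square$$

### A.3 Proof of the optimal modulus

*Proof of Corollary 1.* Write $s=\sin\alpha$ with $0\le\alpha\le\pi/2$. Lemma A.1 reads

$$1+g^2-2g\cos2\alpha=(g-\cos2\alpha)^2+\sin^22\alpha\le2\mathcal L_{\rm vs}\le4\bar d^{\,2}<1.$$

The first expression can be below one only if $\cos2\alpha>0$, so $2\alpha<\pi/2$. The second gives $\sin2\alpha\le\sqrt{2\mathcal L_{\rm vs}}\le2\bar d$. Equation 9 follows because the sine increases on $[0,\pi/2]$.

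For equality, take any $\alpha\in[0,\pi/4)$, put equal mass on $x_\pm=\cos\alpha\,e_1\pm\sin\alpha\,e_2$, and let $x^\star=x_+$. Then $M=\cos^2\!\alpha\,Q(e_1)+\sin^2\!\alpha\,Q(e_2)$, so $[\hat x]=[e_1]$ and $s=\sin\alpha$. Also $d([x_-],[x_+])=\sin2\alpha$ and $M-Q(x^\star)=\frac12\big(Q(x_-)-Q(x_+)\big)$. Therefore $\sqrt{2\mathcal L_{\rm vs}}=2\bar d=\sin2\alpha$, and both inequalities are equalities. As $\alpha$ varies, $\bar d$ takes every value in $[0,1/2)$. □
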